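# Which Distance-Based Outliers Can Be Mined with Few Distances? Rank-Weighted Scores in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distance-based outliers are usually ranked either by the distance to the $k$-th nearest neighbor or by the sum of the distances to the first $k$ neighbors. We ask how this choice affects the cost of mining them, and we consider every score that is a nonnegative combination of these $k$ distances. The cost is the number of distances that a randomized algorithm must evaluate, in a general metric space of $N$ points, to approximate the top $n$ outliers within a factor $1+\epsilon$, where $k,n\le N/4$ and $\epsilon<1/2$. We bound it through one parameter of the coefficients, their *breadth* $\Lambda$. For $k\le\sqrt N$ the cost is of order $N^2/\Lambda(\epsilon)$, up to a constant rescaling of $\epsilon$ and a factor $\log(n+1)$. For all $k\le N/4$, the top outlier can be approximated to every fixed accuracy with $o(N^2)$ distances exactly when the largest share of the coefficients carried by $\sqrt j$ consecutive ranks ending at a rank $j$ tends to zero. For the sum of the last $\ell$ of the $k$ distances, the cost is $\Theta\big(N^2\min\{1,\,k\log(n+1)/(\epsilon\ell)^2\}\big)$. Thus summing begins to save work when about $\sqrt k$ distances are summed.

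## 1 Introduction

To mine outliers one must choose a score that measures isolation, and then find the points that maximize it. Ramaswamy, Rastogi and Shim [15] score a point $p$ by the distance $D^k(p)$ to its $k$-th nearest neighbor. Angiulli and Pizzuti [2] replaced this score with the *weight* $\omega_k(p)=D^1(p)+\dots+D^k(p)$, because the sum describes the neighborhood more faithfully. The first phase of their algorithm *HilOut* approximates the top $n$ outliers of $N$ points in $\mathbb R^d$, under the $L_t$ metric, within a factor $\mathcal O(kd^{1+1/t})$.

Their change of definition was made for modelling reasons. Does it also change the difficulty of the problem, and if so, how much summing is needed?

We answer this for all scores $\sum_{i\le k}w_iD^i(p)$ with $w_i\ge0$ and $\sum_i w_i=1$. Let $\mathcal C_w(N,n,\epsilon)$ be the number of distance evaluations that a randomized algorithm needs to approximate the top $n$ outliers within a factor $1+\epsilon$ in a general metric space. Let the breadth $\Lambda_w(\eta)$ be the least value of $s^2/j$ such that the $s$ ranks ending at $j$ have total coefficient greater than $\eta$, or $1$ if that value is smaller. For $N\ge100$, $k,n\le N/4$ and $0<\epsilon<1/2$ we prove the following, where $c>0$ is an absolute constant.

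- **Arbitrary scores.** If $k\le\sqrt N$, then
$$\Omega\!\left(\frac{N^2}{\Lambda_w(2\epsilon)}\right)\le \mathcal C_w(N,n,\epsilon)\le \mathcal O\!\left(\frac{N^2\log(n+1)}{\Lambda_w(c\epsilon)}\right).$$

- **Larger neighborhoods.** For $k>\sqrt N$ the lower bound is unchanged. The upper bound holds after adding $Nk\log(n+1)$, or after replacing $c\epsilon$ with $(c\epsilon)^2$, and such a correction is unavoidable. This identifies all the scores whose top outlier can be approximated to every fixed accuracy at subquadratic cost.

- **Partial sums.** For the score $D^{k-\ell+1}(p)+\dots+D^k(p)$, the cost is
$$\Theta\!\left(N^2\min\left\{1,\frac{k\log(n+1)}{\epsilon^2\ell^2}\right\}\right),$$
with absolute constants.

So, for fixed $n$ and $\epsilon$, the weight is cheaper to mine than $D^k$ by a factor of order $k$, while summing only the last $\sqrt k$ distances saves at most a constant factor.

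The upper bounds are attained by an algorithm that we call *RankOut*. Under any $L_t$ metric it approximates the outliers of Angiulli and Pizzuti within a factor $1+\epsilon$ in time $\mathcal O\big((d+\log N)N^2\log(n+1)/(\epsilon^2k)\big)$. The lower bounds concern general metrics accessed only through their distances. They are not claimed for Euclidean data or for algorithms that read coordinates.

Section 2 reviews earlier work. Section 3 introduces the scores and their breadth. Section 4 describes and analyzes the algorithm, and Section 5 proves the lower bounds.

## 2 Related Work

*Distance-based* outliers originate with Knorr and Ng [14], and the two standard rankings are those of [15] and [2]. Scores built from an intermediate range of ranks are also used in applications [9]. Bay and Schwabacher [3] accelerate the nested loop by randomization and pruning, although its worst case remains quadratic. Wu and Jermaine [17] and Sugiyama and Borgwardt [16] score points against a random sample. A uniform sample alone cannot guarantee a small relative error, since a single distant neighbor may account for almost all of a weight.

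*Geometric data structures* for both $D^k$ and $\omega_k$ were given by Har-Peled and Kumar [11]. They achieve a factor $1+\epsilon$ in space roughly $N/k$, with constants exponential in the dimension, and so they do not separate the two scores. Their sampling results either relax the rank or restrict the input. Our use of a small set of anchors is related to their clustering step.

The closest results belong to the study of *sublinear algorithms in metric spaces*. Czumaj and Sohler [7] approximate the single number $\sum_p\omega_k(p)$ to any fixed relative accuracy with $\tilde{\mathcal O}(N^2/k)$ distances, and they prove an $\Omega(N^2/k)$ lower bound. Chechik, Cohen and Kaplan [5] estimate all the individual weights in the case $k=N-1$ with $\mathcal O(\epsilon^{-2}N\log N)$ distances. Neither work treats general coefficients.

We borrow several *techniques*. Indyk [12] compares two points by sampling differences of distances, and Cohen et al. [6] combine a sample with a nearby pivot. Our estimators adapt these ideas to scores in which the coefficient of a neighbor depends on its unknown rank. The anchors are chosen by the traversal of Gonzalez [10] or by the greedy argument used for density nets [4]. Candidates are halved as in median elimination [8], with a random reserve as in the modified knock-out tournament of Acharya et al. [1]. The factor $\log(n+1)$ in our lower bound parallels the one for subset selection in bandits [13].

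## 3 Definitions

### 3.1 Defining outliers

The data set $\mathbf{DB}$ consists of $N$ points with a metric $\mathrm d$. For $p\in\mathbf{DB}$, let $0=D^0(p)\le\dots\le D^{N-1}(p)$ be its sorted distances to all points, itself included. We assume $1\le k<N$.

**Definition 1 (Score)** A *profile* is a vector $w=(w_1,\dots,w_k)$ of nonnegative numbers with sum $1$. The *score* of $p$ is $\sigma(p)=\sum_iw_iD^i(p)$. For $1\le\ell\le k$, the *$(k,\ell)$-window* is the profile equal to $1/\ell$ on the ranks $k-\ell+1,\dots,k$.

The $(k,1)$-window gives $D^k$, and the $(k,k)$-window gives $\omega_k/k$. Let $o_1,o_2,\dots$ list the points by nonincreasing score. The next notion is the one introduced in [2].

**Definition 2 (Approximation)** A set of $n$ points is a *$(1+\epsilon)$-approximation* of the top $n$ outliers if, for each $i\le n$, its $i$-th largest score is at least $\sigma(o_i)/(1+\epsilon)$.

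**Definition 3 (Cost)** $\mathcal C_w(N,n,\epsilon)$ is the least $q$ for which some randomized algorithm, on every metric space of $N$ points, evaluates at most $q$ distances and returns a $(1+\epsilon)$-approximation with probability at least $2/3$. The algorithm has no other access to the data.

### 3.2 The breadth of a profile

For $1\le s\le j\le k$, the *block* $(j,s)$ is the set of ranks $\{j-s+1,\dots,j\}$. The *mass* of a set of ranks is the sum of their coefficients.

**Definition 4 (Breadth)** For $0<\eta<1$,
$$\Lambda_w(\eta)=\max\Big\{1,\ \min\{s^2/j:\ \text{the block }(j,s)\text{ has mass greater than }\eta\}\Big\}.$$

The idea behind this definition is that a sampling rate of about $j/s^2$ is needed to tell a ball with $j$ points from one with $j-s$ points.

The breadth is nondecreasing in $\eta$ and is at most $k$. For the $(k,\ell)$-window it equals $\max\{1,(\lfloor\eta\ell\rfloor+1)^2/k\}$.

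For real $x\ge0$, let $T(x)=\sum_{i\ge x}w_i$.

**Lemma 1** *If $\Lambda=\Lambda_w(\eta)>4$, then for all $x,y\ge0$,*
$$|T(x)-T(y)|\le\eta\left(1+\frac{4|\sqrt x-\sqrt y|}{\sqrt\Lambda}\right).$$

**Proof.** Put $\lambda=\sqrt\Lambda/4$. The ranks whose square roots lie in a given interval of length $\lambda$, if there are any, form a block $(j,s)$ with $s-1\le2\lambda\sqrt j$. Hence $s/\sqrt j\le2\lambda+1<\sqrt\Lambda$, and the block has mass at most $\eta$. At most $1+|\sqrt x-\sqrt y|/\lambda$ such intervals cover the segment between $\sqrt x$ and $\sqrt y$. $\square$

### 3.3 Further definitions and properties

Let $\mathcal B(p,r)$ be the closed ball of radius $r$ in $\mathbf{DB}$, empty for $r<0$, and let $\nu_p(r)=|\mathcal B(p,r)|$. Since $D^i(p)>r$ exactly when $\nu_p(r)\le i$,
$$\sigma(p)=\int_0^\infty T(\nu_p(r))\,dr.\tag{1}$$
If $\mathrm d(p,a)=\rho$, the triangle inequality gives
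$$\nu_a(r-\rho)\le\nu_p(r)\le\nu_a(r+\rho),\qquad|\sigma(p)-\sigma(a)|\le\rho.\tag{2}$$

**Definition 5** The *median rank* $m$ is the largest integer with $T(m)\ge1/2$.

The ranks from $m$ onward have mass at least $1/2$, and the block $(m,m)$ has mass greater than $1/2$. Therefore
$$D^m(p)\le2\sigma(p),\qquad\Lambda_w(\eta)\le m\quad\text{for }\eta\le1/2.\tag{3}$$

**Definition 6** A *sample of size $M$* is the measure $\hat\mu$ obtained by drawing $M$ independent uniform points of $\mathbf{DB}$ and giving mass $N/M$ to each draw.

Suppose that a fixed function $\phi$ satisfies $|\phi|\le1$ and vanishes outside a set of $b$ points. Then $\sum_x\phi(x)\hat\mu(x)$ has mean $\sum_x\phi(x)$ and variance at most $bN/M$, so
$$\mathbb E\Big|\sum_x\phi(x)\hat\mu(x)-\sum_x\phi(x)\Big|\le\sqrt{bN/M}.\tag{4}$$

**Lemma 2** *Let $\Lambda=\Lambda_w(\eta)>4$ and $M\ge16N/\Lambda$. For fixed sets $B\neq\emptyset$ and $K$, put $\hat\nu=|B\cap K|+\hat\mu(B\setminus K)$. Then $\mathbb E\,|T(\hat\nu)-T(|B|)|\le2\eta$.*

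**Proof.** By (4),
$$\mathbb E\big|\sqrt{\hat\nu}-\sqrt{|B|}\big|\le\frac{\mathbb E\big|\hat\nu-|B|\big|}{\sqrt{|B|}}\le\sqrt{N/M}\le\frac{\sqrt\Lambda}4 .$$
Now apply Lemma 1. $\square$

Lemma 2 controls the integrand of (1) at each radius, but the range of radii may be arbitrarily long compared with the score. The algorithm uses a nearby point, all of whose distances are known, to overcome this.

## 4 Algorithm

Fix $0<\epsilon\le1$ and $1\le n\le N$, and put $c=1/1250$. Constants have not been optimized.

```
Algorithm RankOut(DB, w, n, ε)
begin
    A := Anchors();
    P := DB;  R := ∅;  t := 1;
    while |P| > 2n do begin
        compute Estimate(p, 2^(-t)/(30n)) for each p in P;
        P := the ⌈|P|/2⌉ points of P with the largest estimates;
        add to R a uniformly random n-element subset of P;
        t := t + 1;
    end;
    R := R ∪ P;
    compute Estimate(p, 1/(10|R|)) for each p in R;
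    return the n points of R with the largest estimates;
end.
```

**Anchors.** Let $h=\lceil N/m\rceil$. If $n\le h$, the procedure starts from any point and repeatedly adds the point farthest from those already chosen, until it has $\min\{n+h,N\}$ points. If $n>h$, it draws $\lceil h\ln(10h)\rceil$ independent uniform points. It then evaluates and sorts the distances from each chosen point, called an *anchor*, to all of $\mathbf{DB}$. In particular, the scores of the anchors are known exactly.

**Estimate.** On input $(p,\delta)$, the procedure returns the median of $2\lceil4\ln(1/\delta)\rceil+1$ independent calls to *Trial*$(p)$.

**Trial.** Let $a$ be an anchor nearest to $p$, and let $\rho=\mathrm d(p,a)$. The procedure draws a fresh sample $\hat\mu$ of size $M$ and returns a value $\tilde\sigma(p)$. There are three versions of the algorithm.

The first two apply to every profile. They use a threshold $\eta$, a set $K$, and $M=\lceil16N/\Lambda_w(\eta)\rceil$. Put
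$$\hat\nu(r)=|\mathcal B(p,r)\cap K|+\hat\mu(\mathcal B(p,r)\setminus K),$$
and let $\tilde\nu(r)$ be the number in $[\nu_a(r-\rho),\nu_a(r+\rho)]$ closest to $\hat\nu(r)$. The value returned is
$$\tilde\sigma(p)=\int_0^\infty T(\tilde\nu(r))\,dr.$$

- **nn-RankOut** takes $\eta=c\epsilon$, and $K$ consists of $a$ and its $k$ nearest neighbors.
- **no-RankOut** takes $\eta=(c\epsilon)^2$ and $K=\emptyset$.

If $\Lambda_w(\eta)\le4$, these two versions run the exact nested loop instead.

The third version, **win-RankOut**, applies to the $(k,\ell)$-window and uses $M=\lceil(k+1)N/(c\epsilon\ell)^2\rceil$. Put $\alpha=k-\ell+1$ and $\beta=k+1$. Given a function $f$ on $\mathbf{DB}$ and a measure $\mu$ of total mass $N$, enumerate the points as $x_0,\dots,x_{N-1}$ by nondecreasing $f$, and let $F_i=\mu(\{x_0,\dots,x_{i-1}\})$. Define
$$W_\mu(f)=\frac1\ell\sum_i\operatorname{length}\big([F_i,F_{i+1}]\cap[\alpha,\beta]\big)\,f(x_i).$$
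This value does not depend on how ties are broken, and it uses $f$ only on the support of $\mu$. For the counting measure and $f_p=\mathrm d(p,\cdot)$, it equals $\sigma(p)$. The value returned is
$$\tilde\sigma(p)=\sigma(a)+W_{\hat\mu}(f_p)-W_{\hat\mu}(f_a).$$

### 4.1 Complexity analysis

Write $L=\ln(n+1)$. Both cases of *Anchors* choose $\mathcal O(hL)$ points, so the procedure evaluates $\mathcal O(N^2L/m)$ distances.

Iteration $t$ of the main cycle has $\mathcal O(N2^{-t})$ candidates and makes $\mathcal O(t+L)$ trials for each. The whole cycle therefore makes $\mathcal O(NL)$ trials. There are at most $\log_2(N/n)$ iterations, so $|R|\le ng$ with $g=2+\log_2(N/n)$. Since $g^2=\mathcal O(N/n)$, the final step makes $\mathcal O(ng(L+g))=\mathcal O(NL)$ trials as well.

A trial evaluates at most $M$ distances, plus $k+1$ more in *nn-RankOut*. The cost of the anchors is absorbed by that of the trials, by (3) in the first two versions and because $m\ge k/2$ for a window. The total numbers of distances are
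$$\underbrace{\mathcal O\!\left(\frac{N^2L}{\Lambda_w(c\epsilon)}+NkL\right)}_{\textit{nn-RankOut}},\qquad
\underbrace{\mathcal O\!\left(\frac{N^2L}{\Lambda_w(c^2\epsilon^2)}\right)}_{\textit{no-RankOut}},\qquad
\underbrace{\mathcal O\!\left(\frac{N^2kL}{\epsilon^2\ell^2}\right)}_{\textit{win-RankOut}}.\tag{5}$$

The remaining work consists of sorting and integrating. If the partial integrals of $T(\nu_a(\cdot))$ are stored with each anchor, then $T(\tilde\nu)$ can be integrated over each constant piece of $\hat\nu$ by a constant number of binary searches. When a distance takes time $\mathcal O(d)$, the running times are thus the bounds (5) multiplied by $d+\log N$.

### 4.2 Approximation error

Errors are measured against $\bar\sigma(p)=\max\{\sigma(p),\sigma(o_n)\}$.

**Lemma 3** *With probability at least $9/10$, every point $p$ is within distance $6\bar\sigma(p)$ of an anchor.*

**Proof.** Suppose first that $n\le h$. Let $r$ be the largest distance from a point to its nearest anchor, and assume $r>0$. The $n+h$ anchors are at mutual distance at least $r$, so the open balls of radius $r/2$ around them are disjoint. At most $h$ of these balls contain more than $m$ points. Hence $n$ anchors have $D^m\ge r/2$, and by (3) their scores are at least $r/4$. This gives $r\le4\sigma(o_n)$.

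Suppose now that $n>h$. Examine the balls $\mathcal B(p,D^m(p))$ by nondecreasing radius, and keep each one that is disjoint from those already kept. At most $h$ balls are kept, and a uniform point hits a given one with probability at least $1/h$. With probability at least $9/10$, each kept ball therefore contains an anchor. Every ball $\mathcal B(p,D^m(p))$ meets a kept ball of no larger radius. So $p$ is within $3D^m(p)\le6\sigma(p)$ of an anchor. $\square$

From now on the anchors are fixed and satisfy the conclusion of Lemma 3.

**Lemma 4** *In each version, a trial satisfies $\mathbb E|\tilde\sigma(p)-\sigma(p)|\le\epsilon\bar\sigma(p)/32$.*

**Proof.** Write $\bar\sigma=\bar\sigma(p)$. If $\rho=0$, every version is exact, so assume $0<\rho\le6\bar\sigma$.

For the first two versions let $e(r)=|T(\tilde\nu(r))-T(\nu_p(r))|$. By (1), the error is at most $\int_0^\infty e(r)\,dr$. By (2), $\tilde\nu(r)$ lies between $\hat\nu(r)$ and $\nu_p(r)$. As $T$ is monotone, Lemma 2 gives $\mathbb E\,e(r)\le2\eta$ for every $r\ge0$.

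*nn-RankOut.* If $r<D^k(a)-\rho$, then $\mathcal B(p,r)\subseteq K$ and the count is exact. If $r\ge D^k(a)+\rho$, then $K\subseteq\mathcal B(p,r)$. In that case both $\hat\nu(r)$ and $\nu_p(r)$ exceed $k$, and $T$ vanishes beyond $k$. Thus $e(r)=0$ outside a fixed interval of length $2\rho$. The expected error is at most $4\eta\rho\le24c\epsilon\bar\sigma$.

*no-RankOut.* By (2), $e(r)\le T(\nu_a(r-\rho))-T(\nu_a(r+\rho))$. For every $r_0>0$ it follows that
$$\int_{r_0+\rho}^\infty e(r)\,dr\le\int_{r_0}^{r_0+2\rho}T(\nu_a(r))\,dr\le\frac{2\rho\,\sigma(a)}{r_0},$$
where the last step uses (1) and the monotonicity of the integrand. Also $\sigma(a)\le7\bar\sigma$ by (2). With $r_0=6\bar\sigma/\sqrt\eta$, the expected error is at most
$$2\eta(r_0+\rho)+\frac{2\rho\,\sigma(a)}{r_0}\le38\sqrt\eta\,\bar\sigma=38c\epsilon\bar\sigma.$$

*win-RankOut.* Let $\psi=f_p-f_a$, so that $|\psi|\le\rho$, and let $W$ denote $W_\mu$ for the counting measure. The error is $E(1)-E(0)$, where
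$$E(\tau)=W_{\hat\mu}(f_a+\tau\psi)-W(f_a+\tau\psi).$$
Divide $[0,1]$ into finitely many intervals, on each of which one enumeration $x_0,\dots,x_{N-1}$ sorts $f_a+\tau\psi$. The intervals and enumerations do not depend on the sample. The function $E$ is continuous, and on each interval it is affine with
$$\ell E'=\sum_i\operatorname{length}\big([F_i,F_{i+1}]\cap[\alpha,\beta]\big)\psi(x_i)-\sum_{i=\alpha}^k\psi(x_i),$$
where the $F_i$ refer to $\hat\mu$. Replacing $[\alpha,\beta]$ by $[F_\alpha,F_\beta]$ turns the first sum into $\sum_{i=\alpha}^k\hat\mu(x_i)\psi(x_i)$. The symmetric difference of these two intervals has length at most $|F_\alpha-\alpha|+|F_\beta-\beta|$. Hence
$$\ell|E'|\le\rho|F_\alpha-\alpha|+\rho|F_\beta-\beta|+\Big|\sum_{i=\alpha}^k(\hat\mu(x_i)-1)\psi(x_i)\Big|.$$
By (4), each of the three terms has expectation at most $\rho\sqrt{(k+1)N/M}\le\rho c\epsilon\ell$. Integrating over $\tau$ bounds the expected error by $3\rho c\epsilon\le18c\epsilon\bar\sigma$.

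The lemma follows because $38c\le1/32$. $\square$

**Theorem 1** *In every metric space, with probability at least $2/3$, RankOut returns a $(1+\epsilon)$-approximation of the top $n$ outliers within the bounds (5). The first two bounds apply to every profile, and the third to the $(k,\ell)$-window.*

**Proof.** Put $\gamma=\epsilon/8$, and call an estimate for $p$ *accurate* if its error is at most $\gamma\bar\sigma(p)$. By Lemma 4 and Markov's inequality, a trial is accurate with probability at least $3/4$. By Hoeffding's inequality, *Estimate*$(p,\delta)$ is accurate with probability at least $1-\delta$.

Let $\delta_t=2^{-t}/(30n)$. Call iteration $t$ *good* if its estimates are accurate for those of $o_1,\dots,o_n$ that are still candidates, and also for the $n$ points that it selects for $R$. The first condition fails with probability at most $n\delta_t$. If the iteration starts with $|P|$ candidates, it produces at most $\delta_t|P|$ inaccurate estimates in expectation, and it selects each survivor with probability at most $2n/|P|$. So the second condition fails with probability at most $2n\delta_t$.

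All iterations are therefore good except with probability $1/10$, and all final estimates are accurate except with probability $1/10$. Together with Lemma 3, these events hold with probability at least $7/10$. Assume that they do.

Fix $i\le n$ and let $u=\sigma(o_i)$. For an accurately estimated point $p$ and any $x\le u$, we have the following property: *if either the score or the estimate is at least $x$, then the other is at least $x-\gamma u$.* Indeed, if $\sigma(p)\le u$, the error is at most $\gamma u$. If $\sigma(p)>u$, both numbers are at least $(1-\gamma)u$.

We claim that $R$ contains $i$ points of score at least $(1-2\gamma)u$. This is clear if $o_1,\dots,o_i$ all survive. Otherwise some iteration discards one of them, whose estimate is at least $(1-\gamma)u$. The $n$ points selected in that iteration have accurate estimates at least as large, which proves the claim.

Consequently, the $i$ largest final estimates are at least $(1-3\gamma)u$. The corresponding points are returned, and their scores are at least $(1-4\gamma)u\ge u/(1+\epsilon)$. $\square$

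## 5 Lower Bounds

We first show that a single block of large mass forces many distance evaluations. As before, $L=\ln(n+1)$.

**Lemma 5** *Let $N\ge100$ and $k,n\le N/4$. Suppose that the block $(j,s)$ has mass greater than $\epsilon(1+T(j+1))$. Then $\mathcal C_w(N,n,\epsilon)\ge\theta_0N^2/200$, where*
$$\theta_0=\frac1{2000}\min\Big\{1,\frac{jL}{s^2}\Big\}\ \ \textit{if } s-1\le j/2,\qquad\theta_0=\frac1{2000j}\ \ \textit{otherwise.}$$

**Proof.** *The data set.* There are $\lfloor N/2\rfloor$ points called *rows* and $v=\lceil N/2\rceil$ points called *columns*. Distinct columns are at distance $1$, and distinct rows at distance $2$. A uniformly random set $\Sigma$ of $n$ rows is *special*, and the other rows are *normal*. Each normal row is at distance $1$ from a uniformly random set of $j$ columns. Each special row is at distance $1$ from a uniformly random set of $j-s$ columns. These sets are independent, and all remaining distances are $2$. The triangle inequality holds because all nonzero distances are $1$ or $2$.

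Columns have score $1$, and normal rows have score $1+T(j+1)$. The score of a special row exceeds the latter by the mass of the block. Hence $\Sigma$ is the only valid answer. By averaging, we may consider a deterministic algorithm that finds $\Sigma$ with probability at least $2/3$ using at most $q$ distinct row–column queries.

By symmetry among the columns, we may represent each row by a uniformly random binary string of length $v$ with $j$ or $j-s$ ones, and answer successive queries in that row by successive symbols. Call the first $b=\lfloor\theta_0v\rfloor$ symbols the *prefix*, and put $\theta=b/v$. Let $P$ and $Q$ be the laws of a normal and a special prefix.

*Comparing the prefixes.* We find a set $G$ of prefixes such that
$$P(G)\ge0.95,\qquad Q(x)\ge P(x)/(n+1)\quad\text{for all }x\in G.\tag{6}$$
Under $P$, the number $y$ of ones in the prefix has mean $\theta j$ and variance at most $\theta j$. If $s-1>j/2$, let $G$ contain only the zero prefix. Then $P(G)\ge1-\theta j$, and $Q\ge P$ on $G$.

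If $s-1\le j/2$, put $\Delta=5\sqrt{\theta j}$, and let $G$ consist of the prefixes with $y\le\theta j+\Delta$ and $y\le j/4$. The inequalities of Chebyshev and Markov give $P(G)\ge1-1/25-4\theta\ge0.95$. For $x\in G$,
$$\frac{Q(x)}{P(x)}=\frac{\binom{v-b}{j-s-y}\binom vj}{\binom{v-b}{j-y}\binom v{j-s}}=\prod_{i=0}^{s-1}\frac{1-\xi_i}{1-\zeta_i},\qquad\xi_i=\frac y{j-i},\quad\zeta_i=\frac{b-y}{v-j+i+1}.$$
Since $j-i\ge j/2$ and $v\ge2j$, we have $\xi_i,\zeta_i\le1/2$ and
$$\xi_i-\theta\le\frac{2(\Delta+\theta s)}j,\qquad\theta-\zeta_i\le\frac{\Delta+\theta s}j.$$
The function $\ln(1-\xi)$ is decreasing and $2$-Lipschitz on $[0,1/2]$. With $\kappa=\theta s^2/j\le L/2000$ and $L\ge\ln2$, we obtain
$$\ln\frac{Q(x)}{P(x)}\ge-\frac{6s(\Delta+\theta s)}j=-30\sqrt\kappa-6\kappa\ge-L.$$
This proves (6).

*Hiding a special row.* Declare a normal row *masked* if its prefix is in $G$. Declare a special row with prefix $x\in G$ masked, independently, with probability $P(x)/((n+1)Q(x))$. Normal rows are then masked with probability $P(G)$, and special rows with probability $P(G)/(n+1)$. In both cases the prefix of a masked row has law $P(\cdot\mid G)$. The probability that no special row is masked is at most
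$$\big(1-0.95/(n+1)\big)^n\le0.55.$$

If some special row is masked, choose one such row $z$ uniformly, and let $H$ consist of $z$ and the masked normal rows. Condition on $H$, on $\Sigma\setminus\{z\}$, on all prefixes, and on the strings outside $H$. Masked prefixes have the same law for both kinds of row, so $z$ is uniform in $H$.

Independently of $z$, complete each prefix in $H$ according to the normal law, and call the result the *reference input*. The actual input is obtained from it by redrawing the continuation of $z$ according to the special law. Run the algorithm on the reference input for at most $q$ queries. It reads beyond the prefix in at most $q/(b+1)$ rows. If $z$ is not one of these rows, the actual run is identical, and its output is correct for at most one value of $z$. The conditional probability of success is thus at most $(q/(b+1)+1)/|H|$.

The number $X$ of masked normal rows is binomial, and
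$$\mathbb E\frac1{X+1}\le\frac1{P(G)\,(\lfloor N/2\rfloor-n+1)}\le\frac5N.$$
As $|H|=X+1$, we conclude that
$$\frac23\le0.55+\frac5N\Big(\frac q{b+1}+1\Big).$$
For $N\ge100$ this gives $q\ge(b+1)N/100\ge\theta_0N^2/200$. $\square$

**Theorem 2** *Let $N\ge100$, $k,n\le N/4$ and $0<\epsilon<1/2$. The following hold with absolute constants.*

1. *For every profile, $\mathcal C_w(N,n,\epsilon)=\Omega(N^2/\Lambda_w(2\epsilon))$.*
2. *For every profile with $k\le\sqrt N$, $\mathcal C_w(N,n,\epsilon)=\mathcal O(N^2L/\Lambda_w(c\epsilon))$.*
3. *For the $(k,\ell)$-window, $\mathcal C_w(N,n,\epsilon)=\Theta\big(N^2\min\{1,kL/(\epsilon\ell)^2\}\big)$.*

**Proof.** For part 1, apply Lemma 5 to a block attaining the minimum in the definition of $\Lambda_w(2\epsilon)$. In both cases of that lemma, $\theta_0\ge\min\{1,j/s^2\}/8000$.

Part 2 follows from Theorem 1 for *nn-RankOut*, because $Nk\le N^2/k\le N^2/\Lambda_w(c\epsilon)$.

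For the upper bound in part 3, use the cheaper of *win-RankOut* and the nested loop. For the lower bound, take $j=k$ and $s=\lfloor\epsilon\ell\rfloor+1$. This block has mass $s/\ell>\epsilon$, while $T(k+1)=0$ and $s-1\le k/2$. Lemma 5 gives $\Omega(N^2\min\{1,kL/s^2\})$. If $s=1$, this is $\Omega(N^2)$. Otherwise $s\le2\epsilon\ell$, and the claim follows. $\square$

The scores of subquadratic cost can now be described without reference to $\epsilon$. Put
$$\chi(w)=\max_{1\le j\le k}\ \sum_{j-\sqrt j<i\le j}w_i.$$

**Corollary 1** *For each $N$, let $w^{(N)}$ be a profile with $k\le N/4$. Then $\mathcal C_{w^{(N)}}(N,1,\epsilon)=o(N^2)$ for every fixed $\epsilon>0$ if and only if $\chi(w^{(N)})\to0$.*

**Proof.** If $\chi$ does not tend to zero, then $\chi>2\epsilon$ for some fixed $\epsilon$ and infinitely many $N$. For these $N$, a block $(j,\lceil\sqrt j\rceil)$ shows that $\Lambda_w(2\epsilon)\le4$. By Theorem 2 the cost is $\Omega(N^2)$.

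Conversely, the ranks whose square roots lie in an interval of length $1/2$ have mass at most $\chi$, since they all exceed $j-\sqrt j$, where $j$ is the largest of them. The square roots of the ranks in a block $(j,s)$ span a length of at most $s/\sqrt j$. Applying this to a block that defines $\Lambda_w(\eta)$ gives $\eta<(2\sqrt{\Lambda_w(\eta)}+1)\chi$. Thus $\chi\to0$ implies $\Lambda_w(\eta)\to\infty$ for each fixed $\eta$, and *no-RankOut* has cost $o(N^2)$. $\square$

It remains to explain the restriction $k\le\sqrt N$ in Theorem 2. Beyond it, several blocks of small mass can combine to make a score expensive.

**Theorem 3** *Let $g\ge2$ and $b\ge6$ be integers. Put $\epsilon=1/(5g)$ and $k=(g+1)b-1$, and let $N$ be a multiple of $k+1$. There is a profile with*
$$\Lambda_w(25\epsilon^2)\ge\frac k{9g^6}\qquad\textit{and}\qquad\mathcal C_w(N,1,\epsilon)\ge5\epsilon^2Nk.$$

**Proof.** Spread mass $1-1/g$ uniformly over the ranks $1,\dots,b-1$. Put mass $1/g^2$ on each of the isolated ranks $(h+1)b-1$, for $1\le h\le g$.

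Consider a block of $s$ ranks with mass greater than $1/g^2=25\epsilon^2$. If it contains an isolated rank, it contains another rank of positive mass, and so $s>b$. Otherwise $s>(b-1)/g^2$. In either case $s\ge b/(2g^2)\ge k/(3g^3)$, which proves the bound on the breadth.

Divide the data into groups of $k+1$ points. Label the points of each group by pairs $(h,i)$, with *level* $0\le h\le g$ and index $1\le i\le b$. Distinct points of a group at levels $h$ and $h'$ have distance $1+|h-h'|$. Points in different groups have distance $g+2$. In this base metric every point satisfies $D^j\le1+\lfloor j/b\rfloor$ for $1\le j\le k$, with equality at level $0$. The largest score is therefore $\sigma_0=1+(g+1)/(2g)\le7/4$.

Choose uniformly a point $z$ among the $Z=N/(g+1)$ points at level $0$, and independently an index $i$. Increase by $1$ the distances from $z$ to the points $(1,i),\dots,(g,i)$ of its group. The result is a metric. Indeed, a path of two steps within a group, between levels $h$ and $h'$, has length at least $2+|h-h'|$, and no distance exceeds $g+2$.

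The distance of $z$ at each isolated rank increases by $1$, so its score becomes $\sigma_0+1/g$. The sorted distances of any other point increase by at most $1$ in total, and only at ranks $b$ or higher. Its score is thus at most $\sigma_0+1/g^2\le2$. The ratio between the two scores is at least $1+1/(4g)$, so $z$ is the only valid answer.

Each distance is altered by at most one of the $Zb$ choices of $(z,i)$. Comparison with the run on the base metric shows that a deterministic algorithm with $q$ queries succeeds with probability at most $q/(Zb)+1/Z$. Since $Z\ge6$, success with probability $2/3$ requires
$$q\ge\frac{Zb}2=\frac{N(k+1)}{2(g+1)^2}\ge5\epsilon^2Nk.$$
By averaging, the same bound holds for randomized algorithms. $\square$

For fixed $g$ and $k/\sqrt N\to\infty$, these profiles have $N^2/\Lambda_w(25\epsilon^2)=o(Nk)$. Taking $g$ large shows that the term containing $Nk$ cannot be dropped from the first bound in (5), whatever the constant $c$. It also shows that the exponent $2$ on $\epsilon$ in the second bound cannot be lowered.

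## 6 Conclusions

In general metric spaces, the way in which a score combines neighbor distances governs the cost of approximating its top outliers. For $k\le\sqrt N$, the breadth determines this cost up to a rescaling of the accuracy and a factor $\log(n+1)$. For partial sums with $k,n\le N/4$ and $\epsilon<1/2$, the cost is determined up to a constant factor. In particular, at fixed accuracy and fixed $n$, the weight of Angiulli and Pizzuti saves a factor of order $k$ over the $k$-th neighbor distance.

These are worst-case results, and the algorithm has not been evaluated experimentally. We leave open whether the threshold at $\sqrt k$ summed distances persists for high-dimensional Euclidean data.
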